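# The Effective Precision of a Private Model Update: A $D^{3/2}$ Law for Quantized Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL) with an untrusted fusion center, each device must protect every one of its $D$ records while sending a limited number of bits. We determine how much such a device can contribute to training. Consider a smooth, $\mu$-strongly convex loss in dimension $d$, and devices whose stochastic gradients are bounded and unbiased but whose data distributions are otherwise arbitrary. Device $u$ has $b_u$ bits and pure differential privacy (DP) level $\epsilon_u\in[\log(e+D)/\sqrt D,\,1]$. For a sufficiently large network, we prove that the minimax squared error is, up to absolute constants,
$$\frac{d}{\mu^2D\sum_u\min\{d,\;b_u,\;\epsilon_u\sqrt D\}}.$$
Thus a purely private update is worth at most about $\epsilon\sqrt D$ bits, whereas earlier lower bounds allowed $\epsilon^2D$. The converse covers fully interactive protocols and holds even when all devices have the same population loss. A stochastic quantizer with linear fusion attains the rate. We extend the result to approximate DP and dissimilar gradients, and to smaller $\epsilon_u$ up to one logarithmic factor.

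## I. Introduction

Federated learning trains a model from updates that devices send to a fusion center (FC). The updates must not expose individual records, and they must fit into bit budgets that vary between devices.

Nguyen et al. [1] treat both constraints in one design. It consists of a stochastic quantizer aimed at pure DP, a linear fusion rule, and an integer program that selects clusters of devices. The selection minimizes an upper bound on the learning error, and that bound grows linearly with the number of rounds. A more basic question remains: how much can a device with $D$ records, $b$ bits and privacy level $\epsilon$ contribute when the quantizer, fusion rule and training algorithm are all free?

We answer it under the hypothesis on the data that drives the convergence analysis of [1]: each device's stochastic gradient is unbiased for the global gradient.

### A. Related Works

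Suppose first that each of $N$ devices holds one vector in the unit ball. For $b\le d$, the optimal mean estimation error is of order $d/(N\min\{b,\epsilon,\epsilon^2\})$ [2], [3]. Private quantizers for this setting are designed in [3]–[5].

With $D$ records per device, Lowy and Razaviyayn [6] found the optimal rates under approximate DP, up to logarithms. Gao et al. [7] attained the same convex rate for non-identical devices. Related results cover heterogeneous privacy levels [8], Gaussian DP [9] and communication cost [10]. In this literature the privacy term of the lower bound has order $d/(ND^2\epsilon^2)$, and Gaussian noise matches it within a factor $\log(1/\delta)$.

Under pure DP, adding the noise of Hardt and Talwar [11] at each device gives $d^2/(ND^2\epsilon^2)$. Generic conversion from approximate to pure DP incurs a similar factor $d$ [12]. We show that neither expression is the general minimax rate for non-identical devices. To our knowledge, the lower bound of order $d/(ND^{3/2}\epsilon)$ is new.

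Our converse uses the Fisher information method of [13], [8] and the repetition of records from [14]. The quantizer combines known ingredients: random projection [5], the noise of [11], and randomized one-bit messages in the spirit of [15].

### B. Summary of Contributions

- **Converse.** Our main result is a lower bound for all interactive protocols (Theorem 2). It rests on a distribution whose mean is carried by about $\sqrt D$ repeated records. The other records cancel the randomness of those records while revealing little about it.
- **Achievability.** We construct an unbiased private quantizer and an FL algorithm with no error floor (Theorem 1). Together the two theorems give the minimax error in terms of one number per device, its *effective precision* (Theorem 3).
- **Approximate DP.** The same formula shows that the factor $\log(1/\delta)$ paid by Gaussian noise is necessary until it reaches $\epsilon\sqrt D$. Beyond that point, approximate DP is no better than pure DP.

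The general converse uses devices with different data distributions. For identical distributions we prove it only for quantizers calibrated to Euclidean sensitivity (Proposition 1). Unlike [1], we bound per-record gradients in Euclidean norm and take the links to be error-free.

Section II presents the quantizer and Section III the network model and algorithm. Section IV gives the error bounds, and Section V compares them with earlier ones.

*Notation:* $\|\cdot\|$ is the Euclidean norm, and $[v]$ is the point mass at $v$. Logarithms are natural unless a base is shown. The symbols $c$ and $C$, and the constants hidden in $\lesssim$ and $\asymp$, are absolute. A vector $S$ is $v$-subgaussian if $\mathbb E e^{\langle a,S\rangle}\le e^{v\|a\|^2/2}$ for all $a$.

## II. Differentially Private Stochastic Quantization

### A. Differential Privacy

**Definition 1.** A mechanism $\mathsf M$ is $(\epsilon,\delta)$-DP if
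$$\Pr[\mathsf M(X)\in E]\le e^\epsilon\Pr[\mathsf M(X')\in E]+\delta$$
for every event $E$ and all data sets $X,X'$ that differ in one record. The case $\delta=0$ is *pure* DP.

**Lemma 1** ([16], [11]). *Let $0<\epsilon\le1$.*

1. *An $(\epsilon,\delta)$-DP mechanism is $(j\epsilon,\ \delta e^{j\epsilon}/\epsilon)$-DP for changes of $j$ records.*
2. *Suppose that changing one record moves a vector $F(X)$ by at most $\Delta$. Adding noise with density proportional to $e^{-\epsilon\|x\|/\Delta}$ is $(\epsilon,0)$-DP. For $0<\delta\le1/e$, adding $\mathcal N(0,4\Delta^2\epsilon^{-2}\log(1/\delta)I)$ is $(\epsilon,\delta)$-DP.*

Throughout, each device has an integer bit budget $b\ge1$ and privacy parameters
$$0<\epsilon\le1,\qquad 0\le\delta\le\big(\epsilon/(edD)\big)^2. \tag{1}$$
A parameter $\zeta\in[0,1]$ will bound the dissimilarity between local and global gradients. Exactly unbiased gradients correspond to $\zeta=0$.

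### B. Effective Precision and the Quantizer

Put
$$\sigma=\max\{\zeta,D^{-1/2}\},\quad n=D\epsilon,\quad \kappa=n\sigma,\quad \Lambda=\log(e+n),\quad L=\log(1/\delta),$$
with $L=\infty$ when $\delta=0$. By (1), $L\ge\max\{2,\Lambda\}$. When $\zeta=0$, we have $\kappa=\epsilon\sqrt D$.

**Definition 2.** The *effective precision* of a device is
$$k=\min\Big\{d,\ b,\ \frac{\kappa^2}{\lambda}\Big\},\qquad\text{where }\ \lambda=\min\{d,\ \kappa+\Lambda,\ L\}. \tag{2}$$

The quantizer takes per-record gradients $z_1,\dots,z_D$ of norm at most one and sends $m=\lceil k\rceil\le\min\{d,b\}$ bits. It has three steps.

*Projection.* The public matrix $\Pi$ is $\sqrt d$ times the first $m$ rows of a uniformly random orthogonal matrix. Let $A=\min\{\sqrt d,\,C_0\sqrt{m+\Lambda}\}$. By concentration on the sphere, we can fix $C_0$ so that every unit vector $a$ satisfies
$$\pi_0:=\Pr[\|\Pi a\|>A]\le(e+n)^{-6}.$$
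Define
$$c_0=\mathbb E\big[(\Pi a)_1^2\,\mathbf 1\{\|\Pi a\|\le A\}\big],\qquad \phi(z)=c_0^{-1}\,\Pi z\,\mathbf 1\{\|\Pi z\|\le A\|z\|\}.$$

*Perturbation.* The device forms $y\in\mathbb R^m$ by adding noise to $D^{-1}\sum_i\phi(z_i)$. It uses Lemma 1 with $\Delta=4A/D$, taking the pure noise if $m\le L$ and the Gaussian noise otherwise.

*Rounding.* Let $r=\sigma+A\sqrt{\min\{m,L\}}/n$. Public thresholds $\vartheta_1,\dots,\vartheta_m$ are drawn independently from the density
$$p(t)\propto\frac1{(r+|t|)\log^2(e+|t|/r)}.$$
The device sends the bits $\mathbf 1\{y_j>\vartheta_j\}$. The FC computes
$$\hat y_j=\frac{\mathbf 1\{y_j>\vartheta_j\}-\mathbf 1\{0>\vartheta_j\}}{p(\vartheta_j)},\qquad \hat g=\frac1m\Pi^{T}\hat y. \tag{3}$$

### C. Quantization Distortion Analysis

**Lemma 2.** *The message is $(\epsilon,\delta)$-DP for every value of the public randomness, and $\mathbb E[\hat g\mid z_1,\dots,z_D]=D^{-1}\sum_iz_i$.*

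*Suppose further that the $z_i$ are i.i.d. from a possibly random distribution whose mean is within $\zeta$ of a fixed vector $g$, where $\|g\|\le1$. Then*
$$\mathbb E\|\hat g\|^2\le C_1\frac dk\Big(\sigma^2+\log^2(edD)\,\|g\|^2\Big).$$

*Proof.* See Appendix A.

**Remark 1.** The privacy inequality in [1] is verified for inputs in the same quantization interval. Inputs on opposite sides of an interior level have different output supports, so that quantizer does not in general satisfy Definition 1 with $\delta=0$. Lemma 2 holds for all neighboring data sets.

## III. Network Model and Private Quantized FL Algorithm

### A. Network Model

There are $N$ devices. Device $u$ has a distribution $P_u$ and holds $D$ independent records from it. The $P_u$ may be fixed, or random and independent, as when devices are sampled from a population. Device $u$ has parameters $(b_u,\epsilon_u,\delta_u)$ and effective precision $k_u$. Write $K=\sum_uk_u$.

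Let $\ell(w,x)$ be the loss on a record $x$, and let $f$ be the global loss.

**Assumption 1.** The function $f$ is $\mu$-strongly convex and $\gamma$-smooth on $\mathbb R^d$. Its minimizer $w^\star$ lies in a known closed convex set $\mathcal W$.

**Assumption 2.** For all $w\in\mathcal W$ and all $x$, $\|\nabla\ell(w,x)\|\le1$.

**Assumption 3.** For $w\in\mathcal W$, the local gradient $g_u(w)=\mathbb E_{x\sim P_u}\nabla\ell(w,x)$ satisfies $\mathbb E g_u(w)=\nabla f(w)$, and $\|g_u(w)-\nabla f(w)\|\le\zeta$ almost surely.

In a *protocol*, all parties see a public random string and all earlier messages. These determine who speaks next, the length of the message, and when to stop. The speaker may use its raw records and private coins, and may speak many times. The *transcript* $\tau$ is the public string together with all messages, and the FC outputs $\hat w(\tau)$.

A protocol is *admissible* if, for every $u$:

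- device $u$ sends at most $b_u$ bits in total in every execution;
- $\tau$ is $(\epsilon_u,\delta_u)$-DP in the records of device $u$, whatever the other data sets are.

Define
$$\mathcal R=\sup_{\ell,\mathcal W}\ \inf_{\text{admissible protocols}}\ \sup_{(P_u)}\ \mathbb E\|\hat w-w^\star\|^2,$$
where the suprema range over instances satisfying Assumptions 1–3.

### B. The Algorithm

Let $\mathcal C_0,\dots,\mathcal C_{T-1}$ be disjoint clusters of devices, each with total effective precision at least $K_*$.

> **Algorithm 1.** Choose $w_0\in\mathcal W$. For $t=0,\dots,T-1$:
> 1. The FC sends $w_t$ to the devices in $\mathcal C_t$.
> 2. Each of them quantizes its $D$ gradients at $w_t$, using fresh public randomness.
> 3. The FC decodes each $\hat g_u$ by (3) and forms $G_t=\sum_{u\in\mathcal C_t}\omega_u\hat g_u$.
> 4. The FC sets $w_{t+1}$ to the projection of $w_t-\eta_tG_t$ onto $\mathcal W$.

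Each device speaks once, so the algorithm is admissible by Lemma 2.

### C. Fusion Weight Design

Among weights that sum to one, $\sum_u\omega_u^2/k_u$ is minimized by
$$\omega_u=\frac{k_u}{\sum_{v\in\mathcal C_t}k_v}.$$
Given $w_t$, the decoded updates are independent and unbiased. Lemma 2 therefore gives
$$\mathbb E[G_t\mid w_t]=\nabla f(w_t),\qquad \mathbb E\big[\|G_t\|^2\mid w_t\big]\le M\|\nabla f(w_t)\|^2+V, \tag{4}$$
where $M=1+C_1d\log^2(edD)/K_*$ and $V=C_1d\sigma^2/K_*$.

## IV. Learning Error Analysis and Cluster Sizes Optimization

### A. Learning Error Upper Bound

**Theorem 1.** *Let $T\ge2$, $T_1=\lfloor T/2\rfloor$ and $H=\gamma M/\mu$. With step sizes $\eta_t=2/\big(\mu(2H+(t-T_1)_+)\big)$, Algorithm 1 satisfies*
$$\mathbb E\|w_T-w^\star\|^2\le\frac1{\mu^2}\Big(e^{-T_1/H}+\frac{9C_1d\sigma^2}{TK_*}\Big).$$

*Proof.* See Appendix B.

### B. Learning Error Lower Bound

Take records in the unit ball, and set
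$$\ell(w,x)=\tfrac\mu2\|w\|^2-\tfrac12\langle w,x\rangle,\qquad \mathcal W=\{w:\|w\|\le1/(2\mu)\}. \tag{5}$$
Let $\theta$ range over the cube $(-\rho,\rho)^d$ with $\rho=\sigma/(8\sqrt d)$.

A *family* for device $u$ assigns to each $\theta$ a random distribution $P_u$ whose mean has expectation $\theta$ and lies within $2\zeta$ of $\theta$. For any choice of families, Assumptions 1–3 hold with $w^\star=\theta/(2\mu)$.

Given the public string and the data sets $X_1,\dots,X_N$, the probability of a transcript factors as $\prod_uq_u(\tau\mid X_u)$. Define
$$\bar q_u(\tau\mid\theta)=\mathbb E_\theta\, q_u(\tau\mid X_u),\qquad I_u=\operatorname*{ess\,sup}_\theta\ \mathbb E_\theta\|\nabla_\theta\log\bar q_u(\tau\mid\theta)\|^2.$$
For all families below, $\bar q_u$ is locally Lipschitz in $\theta$.

**Lemma 3.** *Every estimator $\hat\theta(\tau)$ satisfies*
$$\sup_\theta\mathbb E\|\hat\theta-\theta\|^2\ge\frac{d^2}{\sum_uI_u+64\pi^2d^2/\sigma^2}.$$

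*Proof.* See Appendix C.

It remains to find, for each device, a family with $I_u\lesssim dk_u/\sigma^2$ under every admissible protocol. We drop the index $u$ from the device parameters. The first two bounds are of a known type [13], [8].

**Lemma 4.** *There is a family with $I_u\lesssim(d/\sigma^2)\min\{d,b\}$, and a family with $I_u\lesssim(d/\sigma^2)\kappa^2$.*

*Proof.* See Appendix C.

The next lemma is the central step. Under pure DP it replaces $\kappa^2$ by $\kappa$.

**Lemma 5.** *If $\Lambda\le\kappa\le d$, there is a family with*
$$I_u\lesssim\frac d{\sigma^2}\Big(\kappa+\frac{\kappa^2}L\Big).$$

*Proof.* See Appendix D.

To see the idea, take $\zeta=\delta=0$. About $\sqrt D$ records equal one random point, whose expectation encodes $\theta$. The other records are shifted so that the mean of $P_u$ is exactly $\theta$. This shift is no larger than their sampling noise, so the random point remains uncertain given those records. The score for $\theta$ is essentially this remaining uncertainty. Resampling it changes only about $\sqrt D$ records, so the transcript reveals only about $\epsilon\sqrt D$ nats of it.

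The term $\Lambda$ in (2) arose from the truncation in our quantizer. It too can be necessary.

**Lemma 6.** *If $\delta=0$, $\kappa<\Lambda$ and $n\ge d^2$, there is a family with $I_u\lesssim(d/\sigma^2)\,\kappa^2/\min\{d,\Lambda\}$.*

*Proof.* See Appendix E.

Call device $u$ *regular* if $\kappa_u\ge\Lambda_u$, or if $\delta_u=0$ and $D\epsilon_u\ge d^2$. In particular, every device with $\epsilon_u\ge\log(e+D)/\sqrt D$ is regular. Put $\chi_u=1$ for regular devices and $\chi_u=\Lambda_u$ otherwise.

**Theorem 2.** *For every $N$ and all device parameters satisfying (1),*
$$\mathcal R\ge\frac{c\,d\sigma^2}{\mu^2\big(d+\sum_u\chi_uk_u\big)}.$$

*Proof.* We choose for each device a family with $I_u\lesssim d\chi_uk_u/\sigma^2$.

If $k=\min\{d,b\}$, use the first family of Lemma 4. Otherwise $k=\kappa^2/\lambda<d$, which forces $\kappa<d$. There are then two cases.

- If $\kappa\ge\Lambda$, then $\lambda\le\min\{2\kappa,L\}$, and Lemma 5 gives the bound.
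- If $\kappa<\Lambda$, then $\lambda\le\min\{d,2\Lambda\}$. Use Lemma 6 if the device is regular, and the second family of Lemma 4 if it is not.

Now apply Lemma 3 to $\hat\theta=2\mu\hat w$. ∎

### C. Minimax Error and Cluster Sizes

**Theorem 3.** *Suppose $K\ge C(\gamma/\mu)\,d\log^3(eNDd)$. If all devices are regular, then*
$$\mathcal R\asymp\frac{d\,(\zeta^2+1/D)}{\mu^2\sum_uk_u}. \tag{6}$$
*Without regularity, the upper bound still holds, and the lower bound loses at most a factor $\max_u\log(e+D\epsilon_u)$.*

*Proof.* Since $k_u\le d$, greedy grouping gives $T\ge K/(4d)$ clusters, each with total effective precision in $[d,2d)$. Apply Theorem 1 with $K_*=d$. By the hypothesis on $K$ and the inequality $K\le Nd$,
$$e^{-T_1/H}\le\frac1{ND}\le\frac{d\sigma^2}K.$$
This proves the upper bound. The lower bound follows from Theorem 2, since $K\ge d$. ∎

Suppose the FC recruits $c_j$ devices from a group with effective precision $k^{(j)}$. Among selections for which (6) holds, maximizing $\sum_jc_jk^{(j)}$ is optimal up to an absolute constant, even against arbitrary interactive protocols. Cluster selection under linear resource constraints is therefore a linear integer program, as proposed in [1], with coefficients given by (2). Bits beyond $\lceil\min\{d,\kappa^2/\lambda\}\rceil$ per device improve the error by at most a constant factor.

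The pure DP limit also holds for identically distributed data when privacy is obtained in the usual way.

**Proposition 1.** *Let $\zeta=0$ and let all $P_u$ be equal. Suppose each device speaks once. Given the earlier transcript, let its message be a function of independently randomized outputs $Q_l(F_l(X_u))$, where:*

- *$F_l$ is any vector-valued function with Euclidean sensitivity $\Delta_l$;*
- *$Q_l$ is $(\epsilon_{u,l},0)$-DP for every pair of vectors within distance $\Delta_l$;*
- *$\sum_l\epsilon_{u,l}\le\epsilon_u$.*

*Then the worst-case error for the loss (5) is at least*
$$\frac{c\,d}{\mu^2D\big(d+\sum_u\min\{d,b_u,\epsilon_u\sqrt D\}\big)}.$$

*Proof.* See Appendix F.

This class allows any local training rule. It includes coordinatewise quantization with basic composition, as well as our quantizer for $\delta=0$.

## V. Comparison with Existing Bounds

Take $N$ devices with equal parameters, $\zeta=0$, $b\ge d$ and $\epsilon\ge\log(e+D)/\sqrt D$. Table I lists the order of the error as a multiple of the non-private rate $1/(\mu^2ND)$.

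**Table I.** Cost of privacy in a network satisfying Theorem 3.

| Bound | Pure DP | Approximate DP |
|---|---|---|
| Lower bound of the type in [6], [8] | $1+\dfrac d{D\epsilon^2}$ | $1+\dfrac d{D\epsilon^2}$ |
| Additive noise [11], [16] | $1+\dfrac{d^2}{D\epsilon^2}$ | $1+\dfrac{d\log(1/\delta)}{D\epsilon^2}$ |
| Minimax error (Theorem 3) | $1+\dfrac d{\epsilon\sqrt D}$ | $1+\dfrac{d\min\{\epsilon\sqrt D,\log(1/\delta)\}}{D\epsilon^2}$ |

At $D\epsilon^2=d$, the pure DP entries have orders $1$, $d$ and $\sqrt d$. Both earlier bounds are therefore off by a factor $\sqrt d$. Pure DP costs only a constant factor exactly when $D\epsilon^2\gtrsim d^2$, and adding devices does not lower this threshold.

## VI. Conclusion

We characterized the learning error of private FL with diverse precision by a sum of effective precisions. For unbiased gradients and pure DP, a device is worth about $\min\{d,b,\epsilon\sqrt D\}$ bits, which gives a privacy term of order $d/(ND^{3/2}\epsilon)$. A fixed stochastic quantizer with linear fusion attains this rate, and neither interaction nor access to raw records improves its order. We have not closed the logarithmic gap for non-regular devices, or determined the error of networks below the size required in Theorem 3.

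## Appendix A: Proof of Lemma 2

*Privacy.* For a unit vector $a$, the variable $(\Pi a)_1$ has second moment $1$, fourth moment at most $3$ and sixth moment at most $15$. Hence $0\le1-c_0\le\sqrt{3\pi_0}\le1/2$, and $\|\phi(z)\|\le2A$. The average of the $\phi(z_i)$ thus has sensitivity at most $4A/D$. Lemma 1 and post-processing give privacy.

*Unbiasedness.* Integrating over the thresholds gives $\mathbb E[\hat y_j\mid y,\Pi]=y_j$ and $\mathbb E[\hat y_j^2\mid y,\Pi]=\Psi(y_j)$, where
$$\Psi(x)=\int_0^{|x|}\frac{dt}{p(t)}\lesssim(r+|x|)^2\log^2(e+|x|/r). \tag{7}$$
The vector $\mathbb E\,\Pi^T\phi(z)$ is invariant under all orthogonal maps that fix $z$, so it is parallel to $z$. Its inner product with $z$ is $m\|z\|^2$, by the definition of $c_0$ and exchangeability of the rows. It therefore equals $mz$. Since the added noise is centered, unbiasedness follows.

*Distortion.* Write $y_1=(\Pi g)_1+Y$. The error $Y$ is the sum of three terms.

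1. The first is $(\Pi(\bar z-g))_1$, where $\bar z=D^{-1}\sum_iz_i$. Its $L^3$ norm is $\lesssim\sigma$, because $\mathbb E\|\bar z-g\|^4\lesssim\zeta^4+D^{-2}$.
2. The second is the average of $(\phi(z_i)-\Pi z_i)_1$. By the Minkowski and Hölder inequalities, its $L^3$ norm is $\lesssim\pi_0^{1/2}+\pi_0^{1/6}\lesssim1/n$.
3. The third is one coordinate of the noise, with $L^3$ norm $\lesssim A\sqrt{\min\{m,L\}}/n$. For the pure noise this holds because its direction is uniform and its length is Gamma distributed with shape $m$ and scale $\Delta/\epsilon$.

Thus $\mathbb E|Y|^3\lesssim r^3$, and (7) gives $\mathbb E\Psi(2Y)\lesssim r^2$. Also $|(\Pi g)_1|/r\le\sqrt{dD}$, so
$$\mathbb E\Psi(2(\Pi g)_1)\lesssim r^2+\log^2(edD)\|g\|^2.$$
We have $\Psi(x+x')\le\Psi(2x)+\Psi(2x')$ and $\|\hat g\|^2=d\|\hat y\|^2/m^2$. Therefore
$$\mathbb E\|\hat g\|^2\lesssim\frac dm\big(r^2+\log^2(edD)\|g\|^2\big).$$

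It remains to show that $r^2/m\lesssim\sigma^2/k$. We claim that
$$A^2\min\{1,L/m\}\lesssim\min\big\{d,\ \min\{m,L\}+\Lambda\big\}\lesssim\lambda.$$
The first inequality follows from the definition of $A$. The second is clear if $\lambda=d$, and follows from $\Lambda\le L$ if $\lambda=L$. If $\lambda=\kappa+\Lambda$, it follows from $m\le\kappa+1$. Consequently
$$\frac{r^2}m\lesssim\frac{\sigma^2}m+\frac{\sigma^2\lambda}{\kappa^2}\lesssim\frac{\sigma^2}k.\qquad∎$$

## Appendix B: Proof of Theorem 1

The step size schedule follows [17]. Let $R_t=\mathbb E\|w_t-w^\star\|^2$. Assumption 1 gives
$$\langle\nabla f(w),w-w^\star\rangle\ge\max\big\{\mu\|w-w^\star\|^2,\ \|\nabla f(w)\|^2/\gamma\big\}.$$
Since $\|\nabla f(w_0)\|\le1$, this yields $R_0\le\mu^{-2}$. Projection is nonexpansive and $\eta_t\le1/(\gamma M)$, so (4) gives
$$R_{t+1}\le(1-\mu\eta_t)R_t+\eta_t^2V.$$
During the first $T_1$ rounds $\eta_t=1/(\mu H)$, and hence $R_{T_1}\le\mu^{-2}(e^{-T_1/H}+V/H)$.

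For $t=T_1+j$, the recursion implies
$$(j+2H)^2R_{t+1}\le(j+2H-1)^2R_t+4V/\mu^2.$$
Sum this over the remaining $T_2=T-T_1\ge T/2$ rounds, and use $(T_2+2H-1)^2\ge4T_2(2H-1)$. We obtain
$$\mu^2R_T\le e^{-T_1/H}+\frac V{2T_2}+\frac{4V}{T_2}\le e^{-T_1/H}+\frac{9V}T.\qquad∎$$

## Appendix C: Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Fix the public string and give each device its own parameter. The finite sum $\sum_\tau\prod_u\bar q_u(\tau\mid\theta_u)$ is identically one. Differentiate in $\theta_u$ and $\theta_v$ for $u\ne v$, and then set all parameters equal to $\theta$. This shows that
$$\mathbb E_\theta\langle\nabla\log\bar q_u,\nabla\log\bar q_v\rangle=0$$
for almost every $\theta$. The Fisher information $\mathcal I(\theta)$ of the transcript therefore has trace at most $\sum_uI_u$.

For the prior $\prod_l\rho^{-1}\cos^2(\pi\theta_l/(2\rho))$, the van Trees inequality [18] states that
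$$\mathbb E\|\hat\theta-\theta\|^2\ge\frac{d^2}{\mathbb E\operatorname{tr}\mathcal I(\theta)+d\pi^2/\rho^2}.$$
Substituting the value of $\rho$ proves the lemma. ∎

We also need the following observation. Suppose $X_u$ is a function of a variable with a differentiable density and score $S$. Then $\nabla\log\bar q_u=\mathbb E[S\mid\tau]$. If $a(\tau)$ is a unit vector in this direction, Jensen's inequality gives
$$\mathbb E\|\nabla\log\bar q_u\|^2=\mathbb E\big\|\mathbb E[S\mid\tau]\big\|^2\le\mathbb E\langle a(\tau),S\rangle^2. \tag{8}$$

*Proof of Lemma 4.* Let $B_\theta$ be the product distribution on $\{\pm d^{-1/2}\}^d$ with mean $\theta$. If $\sqrt d\,\|\theta\|_\infty\le1/8$, its score has independent centered coordinates bounded by $2\sqrt d$.

For the first family, take $P_u=B_\theta$ if $\zeta\le D^{-1/2}$. Otherwise draw $v\sim B_{\theta/\sigma}$ and take $P_u=\sigma[v]+(1-\sigma)[0]$. In both cases the score $S$ is $(4d/\sigma^2)$-subgaussian.

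Condition on the public string and on the data and coins of all other devices. These are independent of $S$, and they leave at most $2^b$ possible transcripts. By the subgaussian maximal inequality, (8) is $\lesssim bd/\sigma^2$. It is also at most $\mathbb E\|S\|^2\lesssim d^2/\sigma^2$.

For the second family, take $P_u=B_\theta$. Let $S_i$ be the score of record $x_i$, and put $Z=\mathbb E[S_i\mid\tau]$. Let $p_1$ be the joint density of $(x_i,\tau)$, and let $p_0$ be the product of its marginals. Then
$$|p_1-p_0|\le2\epsilon p_0+(p_1-e^\epsilon p_0)_++(p_0-e^\epsilon p_1)_+.$$
By DP, each positive part has mass at most $\delta$. Each is dominated by $p_1$ or $p_0$. Since $\|S_i\|\le2d$ and $\operatorname{Cov}(S_i)\preceq4dI$, the Cauchy–Schwarz inequality gives
$$\mathbb E\|Z\|^2=\int\langle Z,S_i\rangle(p_1-p_0)\le\big(4\epsilon\sqrt d+4d\sqrt\delta\big)\big(\mathbb E\|Z\|^2\big)^{1/2}.$$
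By (1), $\mathbb E\|Z\|^2\le64d\epsilon^2$. The triangle inequality over the $D$ records gives $I_u\le64dn^2=64d\kappa^2/\sigma^2$. ∎

## Appendix D: Proof of Lemma 5

*Step 1: The family.* Let $h:\mathbb R^d\to[0,1]$ be smooth and radial, with $h=1$ on $\|x\|\le1/4$, $h=0$ on $\|x\|\ge1/2$, and $\|\nabla h\|\le8$. Choose $s^2=c/d$ so that
$$\Pr\big[\|\mathcal N(0,s^2I)\|>1/4\big]\le e^{-2d}/6.$$
Let $\Phi$ be the centered distribution whose density is proportional to $h^2$ times this Gaussian density. Put
$$\alpha=\sigma/2,\qquad J=\max\{1,\lceil2\kappa/L\rceil\}\le2\kappa.$$
Draw $\xi_1,\dots,\xi_J$ independently from $\Phi$, let $\bar\xi$ be their average, and set $v_j=\theta/\alpha+\xi_j$.

Each record independently receives a label. It equals $v_j$ with probability $\alpha/J$ for each $j$, and it is a *bulk* record with probability $1-\alpha$.

- If $\zeta\le D^{-1/2}$, bulk record $i$ is $x_i=\nu_i-\beta\bar\xi$, where the $\nu_i\sim\Phi$ are independent and $\beta=\alpha/(1-\alpha)$. The mean of $P_u$ is then exactly $\theta$, and $D\beta^2\le1$.
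- If $\zeta>D^{-1/2}$, the bulk records are zero. The mean is $\theta+\alpha\bar\xi$, which is within $\zeta$ of $\theta$. In this case set $\beta=0$ and omit all terms involving $\nu_i$ below.

All records lie in the unit ball, so this is a family.

*Step 2: Reduction to Gaussian variables.* Condition on the labels, whose law does not depend on $\theta$. Let $\mathbb E_0$ denote expectation when the $\xi_j$ and $\nu_i$ are independent $\mathcal N(0,s^2I)$ vectors. We extend the protocol to such data by projecting each record onto the unit ball, which preserves DP.

The true density of $((v_j),(x_i))$ is the Gaussian density multiplied by $W^2/\mathbb E_0W^2$, where
$$W=\prod_jh(\xi_j)\prod_ih(\nu_i),\qquad \xi_j=v_j-\theta/\alpha,\qquad \nu_i=x_i+\beta\bar\xi.$$

We first count the factors of $W$. We have $1\le\kappa\le n\le e^\Lambda\le e^d$. When the $\nu_i$ are present, $D=n^2/\kappa^2$. Hence there are at most $3e^{2d}$ factors.

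Under $\mathbb E_0$, the number of factors whose argument has norm above $1/4$ is thus binomial with mean at most $1/2$. Only those factors contribute to $\nabla_\theta W$, each by at most $8/\alpha$. Therefore
$$\mathbb E_0W^2\ge\tfrac12,\qquad \mathbb E_0\|\nabla_\theta W\|^2\le64/\alpha^2.$$

The score is $S=S_0+2\nabla_\theta W/W$, where
$$S_0=\frac1{\alpha s^2}\sum_{j=1}^JU_j,\qquad U_j=\xi_j+\frac\beta J\sum_{i\text{ bulk}}\nu_i.$$
It follows that every unit vector function $a(\tau)$ satisfies
$$\mathbb E\langle a(\tau),S\rangle^2\le4\,\mathbb E_0\langle a(\tau),S_0\rangle^2+C/\sigma^2. \tag{9}$$

*Step 3: Independence from the bulk.* Under $\mathbb E_0$ and given the labels, $U_j$ is uncorrelated with $\xi_{j'}$ for $j'\ne j$. For each bulk record,
$$\operatorname{Cov}(U_j,x_i)=\frac\beta Js^2I-\frac\beta Js^2I=0.$$
These variables are jointly Gaussian. Hence $U_j$ is independent of the collection formed by the bulk records and the other points $v_{j'}$.

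Since $D\beta^2\le1$, we can write $U_j=s'Z_j$, where $Z_j\sim\mathcal N(0,I)$ and $s'^2\le2s^2$. Given the labels and the collection above, $v_j$ is an invertible affine function of $Z_j$. Resampling $Z_j$ therefore changes only the records with label $j$. Their number is $N_j\sim\operatorname{Bin}(D,\alpha/J)$.

*Step 4: Group privacy.* Keep this conditioning. Let $\tau'$ be a transcript generated from an independent copy of $Z_j$, and put $\delta'=\delta e^{\epsilon N_j}/\epsilon$. Then $\langle a(\tau'),Z_j\rangle$ is standard normal, so Lemma 1 gives
$$\Pr[\langle a(\tau),Z_j\rangle^2>t]\le2e^{\epsilon N_j-t/2}+\delta'.$$
The same probability is at most $\Pr[\|Z_j\|^2>t]\le2^{d/2}e^{-t/4}$. It is therefore at most
$$\min\{1,2e^{\epsilon N_j-t/2}\}+\min\{\delta',2^{d/2}e^{-t/4}\}.$$
Integrate over $t$, splitting the second term at $t=4d$. This bounds the conditional second moment by $2\epsilon N_j+4d\delta'+8$.

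Now average over the labels. We have $\mathbb E[\epsilon N_j]=\kappa/(2J)$ and $\mathbb Ee^{\epsilon N_j}\le e^{\kappa/J}$. The choice of $J$ and (1) give $\mathbb E\delta'\le\sqrt\delta/\epsilon\le1/(ed)$. Hence
$$\mathbb E_0\langle a(\tau),Z_j\rangle^2\le\kappa/J+10.$$

By the Cauchy–Schwarz inequality over $j$,
$$\mathbb E_0\langle a(\tau),S_0\rangle^2\le\frac{2J^2}{\alpha^2s^2}\Big(\frac\kappa J+10\Big)\lesssim\frac d{\sigma^2}J\kappa\lesssim\frac d{\sigma^2}\Big(\kappa+\frac{\kappa^2}L\Big).$$
Combining this with (8) and (9) proves the lemma. ∎

## Appendix E: Proof of Lemma 6

If $n<25$, then $\Lambda\le C$ and Lemma 4 suffices. Assume $n\ge25$, and put
$$d_0=\min\{d,\lfloor\log_{25}n\rfloor\}\gtrsim\min\{d,\Lambda\}.$$

*The family.* Split the coordinates into $\lceil d/d_0\rceil$ blocks of size at most $d_0$. In each block, take a $1/2$-net of the unit sphere with at most $5^{d_0}$ points. Let $\Gamma$ be the matrix with all these points $v_1,\dots,v_J$ as columns. Then $J\le d\,5^{d_0}\le n$.

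The convex hull of each net contains the ball of radius $1/2$ in its block. Every unit vector $a$ can therefore be written as
$$a=\Gamma y_a,\qquad \|y_a\|_1\le B:=3\sqrt{d/d_0}. \tag{10}$$

For $\|y\|_1\le1$, define
$$P_y=\sum_j|y_j|\,[\operatorname{sign}(y_j)v_j]+(1-\|y\|_1)[0],$$
which has mean $\Gamma y$. Let $\psi(y)=(1-\|y\|_1)_+$ and $p=J+2$. Draw $y$ from the affine space $\{\Gamma y=\theta\}$ with density proportional to $\psi^p$, and set $P_u=P_y$.

Since $\sigma<\Lambda/n\le n^{-1/2}\le1/d$, (10) shows that this affine space contains a point $y_0$ with $\psi(y_0)\ge1/2$.

*A moment bound.* The function $\psi$ is concave on its support. For $j\in\{p-1,p\}$, the divergence theorem on the affine space gives
$$(J-d)\int\psi^j=-j\int\psi^{j-1}\langle y-y_0,\nabla\psi\rangle\ge j\int\psi^{j-1}\big(\psi(y_0)-\psi\big).$$
Thus $\int\psi^{j-1}\le4\int\psi^j$. Applying this twice yields $\mathbb E\psi^{-2}\le16$.

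*The information bound.* Fix a transcript of positive probability, and let $Q_y$ be the average of $q_u(\tau\mid X_u)$ over $X_u\sim P_y^D$.

The total variation distance between $P_y$ and $P_{y'}$ is at most $\|y-y'\|_1$. By pure DP, replacing $P_y$ by $P_{y'}$ for a single record multiplies this average by at most $1+(e^\epsilon-1)\|y-y'\|_1$. Hence $\log Q_y$ is $2n$-Lipschitz in the $\ell_1$ norm.

Moving $\theta$ by $ta$ translates the affine space by $ty_a$. Therefore
$$\bar q_u(\tau\mid\theta+ta)=\frac{\int\psi(y+ty_a)^p\,Q_{y+ty_a}\,dy}{\int\psi(y+ty_a)^p\,dy},$$
where both integrals are over $\{\Gamma y=\theta\}$. Differentiate at $t=0$ and maximize over unit vectors $a$. For almost every $\theta$, this gives
$$\|\nabla\log\bar q_u\|\le B\big(2n+p\,\mathbb E[\psi^{-1}\mid\tau]+p\,\mathbb E\psi^{-1}\big).$$
Squaring and averaging, we obtain $I_u\lesssim B^2n^2\lesssim d\kappa^2/(\sigma^2d_0)$. ∎

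## Appendix F: Proof of Proposition 1

Take $P_u=B_\theta$ for every $u$. The proof of Lemma 4 gives $I_u\lesssim dD\min\{d,b_u\}$.

Condition on the transcript before device $u$ speaks, which is independent of $X_u$. The Efron–Stein inequality gives $\mathbb E\|F_l-\mathbb EF_l\|\le\Delta_l\sqrt D$. Applying DP along the segment from $\mathbb EF_l$ to $F_l(X_u)$ gives
$$\mathrm{KL}\big(Q_l(F_l(X_u))\,\big\|\,Q_l(\mathbb EF_l)\big)\le\epsilon_{u,l}\Big(1+\frac{\|F_l(X_u)-\mathbb EF_l\|}{\Delta_l}\Big).$$
Sum over $l$ and take expectations. Later messages carry no further information about $X_u$, so the mutual information between $X_u$ and $\tau$ is at most $2\epsilon_u\sqrt D$.

The score $S$ is $4dD$-subgaussian. By the Donsker–Varadhan inequality, $\|\mathbb E[S\mid\tau]\|^2$ is at most $8dD$ times the divergence of the posterior of $X_u$ from its prior. Hence $I_u\le16dD\,\epsilon_u\sqrt D$, and Lemma 3 completes the proof. ∎
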